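\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bG}{\tilde{\boldsymbol{g}}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\cF}{\mathcal{F}_{\mu,L}}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{A Sharp Convergence Threshold for the Inexact Primal-Dual Method of Multipliers over Centralised Networks}
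\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the inexact primal-dual method of multipliers (PDMM), each client replaces its proximal update by $K$ gradient steps. Zhang, Niwa and Kleijn proposed to start these steps from the server estimate. They found the resulting method, AGPDMM, to be faster than SCAFFOLD in experiments, and left its convergence for $K>1$ open. In this paper, we answer the question. On quadratic problems, AGPDMM always converges, and its exact worst-case rate is strictly better than that of SCAFFOLD for every $K>1$. On smooth strongly convex problems, it can fail. For every $K\geq 100$, it has an attracting cycle on an explicit problem with two clients in the plane. More generally, we consider every initialisation between the last client estimate and the server estimate, and identify one number that decides convergence up to universal constants. When the number is small, the method retains the order of the rate of exact PDMM. When it is large, attracting cycles exist. For condition number $\kappa$ and the optimal penalty, any fixed positive weight on the server estimate leads to a transition at $K=(\frac12+o(1))\sqrt{\kappa}\ln\kappa$. With zero weight, the method converges for every $K$, and $K=\lceil\sqrt\kappa\rceil$ gives the accelerated rate.
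\end{abstract}

\section{Introduction}
In federated learning, a server and a number of clients minimise a sum of client functions. Since communication is expensive, each client usually performs several gradient steps per iteration. One would like these local steps to reduce the number of iterations while the method still converges to the exact solution for heterogeneous data.

Operator splitting is a natural way to achieve this. The primal-dual method of multipliers (PDMM) \cite{Zhang18} coincides over a centralised network with FedSplit \cite{Pathak20}, as observed in \cite{Zhang21}. Both are instances of Peaceman-Rachford (PR) splitting. For $\mu$-strongly convex functions with $L$-Lipschitz gradients, they reach accuracy $\epsilon$ in $O(\sqrt\kappa\log(1/\epsilon))$ iterations, where $\kappa=L/\mu$. This requires exact proximal updates. When these are replaced by $K$ gradient steps, the bound in \cite{Pathak20} has an error floor, and divergence of an implementation is reported in \cite{Mitra21}.

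Zhang, Niwa and Kleijn \cite{Zhang21} traced the error floor to the starting point of the local steps, and proposed two alternatives. Gradient-based PDMM (GPDMM) starts from the last estimate of the client. Accelerated GPDMM (AGPDMM) starts from the estimate of the server. In their experiments, AGPDMM was faster than both GPDMM and SCAFFOLD \cite{Karimireddy20}. Their analysis covers a version of GPDMM which averages the $K$ local estimates. Two questions were left open: the convergence of AGPDMM for $K>1$ \cite[Section VII]{Zhang21}, and the convergence of GPDMM without averaging \cite[Remark 1]{Zhang21}.

Later work provides sufficient conditions for related methods. The closest is Fed-PLT \cite{Bastianello24}, which combines PR splitting with a warm start at the client and converges linearly under a stability condition on its parameters. The analysis of local-training ADMM \cite{Ren25} uses a stepsize that decreases with $K$. The accelerated order has been obtained with other outer iterations, either with a random number of local steps \cite{Mishchenko22} or with sufficiently accurate local solutions \cite{Sadiev22,Grudzien23,Dai26}. For example, \cite{Grudzien23} takes $O(\sqrt\kappa\log\kappa)$ gradient steps from a server estimate. SCAFFOLD-type methods are known to accelerate on quadratic problems \cite{Mangold24} and to benefit from Hessian similarity \cite{Tovmasyan26}. To our knowledge, none of these works decides whether AGPDMM converges, or gives matching necessary and sufficient amounts of local work for PR splitting.

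This paper studies Inexact PDMM when the starting point puts a weight $\theta\in[0,1]$ on the server estimate and $1-\theta$ on the last client estimate. We make three contributions. Firstly, we show that on quadratic problems the method converges for every $\theta$ and $K$. We compute the worst-case rates of AGPDMM and SCAFFOLD exactly, and find that AGPDMM is strictly faster whenever $K>1$. This agrees with the least-square experiments of \cite{Zhang21}.

Secondly, and this is the main result, we determine when the method converges on all smooth strongly convex problems. Let $\rho\in[\mu,L]$ be the penalty, let $\eta\leq 1/L$ be the stepsize, and let $K\geq 1/(\eta\rho)$. The deciding quantity is
\begin{align}
\Gamma=\frac{\theta^2q^2L}{\rho q+\mu},\qquad q=\Big(\frac{1-\eta\mu}{1+\eta\rho}\Big)^K. \label{equ:Gamma}
\end{align}
If $\Gamma$ is below a universal constant, the rate has the same order as that of exact PDMM. If it is above another universal constant, there is a problem with an attracting cycle. It follows that AGPDMM, with the penalty prescribed in \cite{Zhang21}, cannot improve on the worst-case order of gradient descent. It also follows that $\theta=0$ is the only weight for which the method always converges. This answers both questions of \cite{Zhang21}.

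Thirdly, we give a closed-form counterexample for AGPDMM. It applies already at $\kappa=10^4$ and $K=\sqrt\kappa=100$, which is the natural setup for acceleration. A similar gap between quadratic and general problems is known for the heavy-ball method \cite{Lessard16,Goujaud23}, and we borrow from those works the strategy of disproving convergence by a cycle.

\section{Problem Description}
\noindent\textbf{Notation}: Vectors and matrices are written in bold, $\|\cdot\|$ is the Euclidean norm, and $(t)_+=\max(t,0)$. A scalar function is applied to a symmetric matrix through its eigenvalues. For $0<\mu<L$, the class $\cF$ consists of the $\mu$-strongly convex functions with $L$-Lipschitz gradients.

We use two standard facts \cite[Section 2.1]{Nesterov04}. A convex function $F$ with $\Lambda$-Lipschitz gradient satisfies
\begin{align}
F(\by)\geq F(\bx)+\nabla F(\bx)^T(\by-\bx)+\frac{1}{2\Lambda}\|\nabla F(\by)-\nabla F(\bx)\|^2. \label{equ:smooth}
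\end{align}
If $f\in\cF$, then $f-\frac\mu2\|\cdot\|^2$ is convex with $(L-\mu)$-Lipschitz gradient.

\noindent\textbf{Problem settings}: One server and $m\geq2$ clients solve
\begin{align}
\min_{\bx\in\mathbb{R}^d}\ \sum_{i=1}^m f_i(\bx),\qquad f_i\in\cF. \label{equ:problem}
\end{align}
The minimiser is denoted by $\bx^\star$. As in \cite{Zhang21}, gradients are exact, all clients take part in each iteration, and the stepsize satisfies $0<\eta\leq1/L$ throughout. No similarity between the clients is assumed.

\section{Relationship between GPDMM and AGPDMM}
\noindent\textbf{A common updating procedure}: At iteration $r$, the server holds an estimate $\bx_s^r$ and dual variables $\blam_{s|i}^r$ which sum to zero. We combine them as $\bz_i^r=\bx_s^r-\blam_{s|i}^r/\rho$, so that $\bx_s^r=\frac1m\sum_i\bz_i^r$. Let $\by_i^{r-1}$ be the last estimate of client $i$. The client computes
\begin{align}
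\bx_i^{r,0}&=(1-\theta)\by_i^{r-1}+\theta\bx_s^r, \label{equ:init}\\
\bx_i^{r,k+1}&=\bx_i^{r,k}-\frac{1}{1/\eta+\rho}\big[\nabla f_i(\bx_i^{r,k})+\rho(\bx_i^{r,k}-\bz_i^r)\big],\quad 0\leq k<K, \label{equ:local}
\end{align}
and sets $\by_i^r=\bx_i^{r,K}$. We call $\bz_i^r$ the \emph{centre} of the local steps. The server then computes
\begin{align}
\bx_s^{r+1}=\frac1m\sum_{i=1}^m(2\by_i^r-\bz_i^r),\qquad \bz_i^{r+1}=2\bx_s^{r+1}-(2\by_i^r-\bz_i^r). \label{equ:server}
\end{align}

We refer to (\ref{equ:init})--(\ref{equ:server}) as Inexact PDMM. The choice $\theta=1$ and $\rho=1/(K\eta)$ is AGPDMM \cite[Alg.~2]{Zhang21}. The choice $\theta=0$ is GPDMM without averaging \cite[Remark 1]{Zhang21}. Inexact FedSplit started from the server estimate \cite[Remark 2]{Zhang21} is the case $\theta=1$, with its stepsize written as $1/(1/\eta+\rho)$.

\noindent\textbf{States and cycles}: The \emph{state} at iteration $r$ is $(\bz^r,\by^{r-1})$, where the client vectors are stacked. An \emph{attracting cycle} is a pair of states with different server estimates, which the iteration maps to each other, and to which all nearby trajectories converge. If one exists, $\bx_s^r$ fails to converge for an open set of initial states.

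\noindent\textbf{Two normalisations}: Let $\bz_i^\star=\bx^\star+\nabla f_i(\bx^\star)/\rho$. Subtract $\bz_i^\star$ from $\bz_i^r$ and $\bx^\star$ from all estimates, and replace $f_i(\bx)$ by $f_i(\bx^\star+\bx)-f_i(\bx^\star)-\nabla f_i(\bx^\star)^T\bx$. Since $\sum_i\nabla f_i(\bx^\star)=0$, the update expressions are unchanged. We call the resulting functions, which satisfy $f_i(0)=0$ and $\nabla f_i(0)=0$, \emph{centred}.

We may also divide $f_i$, $\mu$, $L$ by $\rho$ and multiply $\eta$ by $\rho$. This gives $\rho=1$ and changes neither the estimates nor $q$ and $\Gamma$.

\section{Quadratic Problems and Comparison to SCAFFOLD}
In this section, the functions $f_i\in\cF$ are quadratic. Their Hessians $\bH_i$ need not commute. After centring, one iteration is a linear map of the state.

\subsection{Convergence for every initialisation}
\begin{theorem}
For every quadratic problem (\ref{equ:problem}) and all $\theta\in[0,1]$, $K\geq1$ and $\rho>0$, the iteration matrix of Inexact PDMM has spectral radius smaller than one.
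\label{theorem:quad}
\end{theorem}
\begin{proof}
See Appendix~\ref{appendix:quad}.
\end{proof}

We will use Theorem~\ref{theorem:quad} again later, to show that our cycles are attracting.

\subsection{Comparison with SCAFFOLD}
Consider SCAFFOLD as in the experiments of \cite{Zhang21}, with server stepsize one and with the server control variate $\boldsymbol{c}$ equal to the mean of the client variates $\boldsymbol{c}_i$. In terms of $\bu_i=K\eta(\boldsymbol{c}_i-\boldsymbol{c})$, it starts from $\bx_i^{r,0}=\bx_s^r$ and performs
\begin{align}
\bx_i^{r,k+1}=\bx_i^{r,k}-\eta\nabla f_i(\bx_i^{r,k})+\frac{\bu_i^r}{K},\quad
\bx_s^{r+1}=\frac1m\sum_i\bx_i^{r,K},\quad
\bu_i^{r+1}=\bu_i^r+\bx_s^{r+1}-\bx_i^{r,K}. \label{equ:scaffold}
\end{align}
For $\ell\in[\mu,L]$, write $\tau=K\eta\ell$ and define
\begin{align}
B_{\rm A}(\ell)=\frac{2}{1+\tau}\Big[1-\Big(\frac{1-\eta\ell}{1+1/K}\Big)^K\Big],\qquad
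B_{\rm S}(\ell)=\frac{1-(1-\eta\ell)^K}{\tau}. \nonumber
\end{align}

\begin{theorem}
The largest spectral radii of AGPDMM and SCAFFOLD over all quadratic problems (\ref{equ:problem}) are, respectively,
\begin{align}
\beta_{\rm A}=1-\min_{\ell\in[\mu,L]}\min(1,\tau)B_{\rm A}(\ell),\qquad
\beta_{\rm S}=1-\min_{\ell\in[\mu,L]}\min(1,\tau)B_{\rm S}(\ell). \label{equ:rates}
\end{align}
They satisfy $\beta_{\rm A}=\beta_{\rm S}$ for $K=1$ and $\beta_{\rm A}<\beta_{\rm S}$ for every $K>1$.
\label{theorem:rates}
\end{theorem}
\begin{proof}
See Appendix~\ref{appendix:rates}.
\end{proof}

Since $B_{\rm S}\geq1/(1+\tau)$, the setup $\eta=1/L$ and $K=\lceil\sqrt\kappa\rceil$ gives $\beta_{\rm A}<1-1/(K+1)$. Thus AGPDMM attains the accelerated order on quadratic problems.

\section{Convergence Analysis of Inexact PDMM}
We now allow arbitrary functions in $\cF$. With $q$ from (\ref{equ:Gamma}), define
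\begin{align}
\sigma=\frac{(\rho+\mu)q}{1-q},\qquad L'=2L+2\sigma+\mu. \nonumber
\end{align}

\noindent\textbf{An inequality for the last local estimate}: The next lemma bounds the outcome of $K$ gradient steps as if they were one exact update with an additional proximal term of weight $\sigma$. Its proof uses a strongly convex version of the potential function for gradient descent in \cite{Taylor19}. See \cite{Kim24} for tight bounds on gradient descent, and \cite{Tovmasyan26} for the use of an endpoint bound in the analysis of SCAFFOLD.

\begin{lemma}
Let $f\in\cF$ be centred. Suppose $K$ steps (\ref{equ:local}) with centre $\bz$ lead from $\bx^0$ to $\by$. Let $\be=\nabla f(\by)+\rho(\by-\bz)$ and $\bG=\rho(\bz-\by)+\sigma(\bx^0-\by)$. Then $\sigma\leq1/(K\eta)$ and
\begin{align}
f(\by)+\frac{\|\bG\|^2}{2L}+\frac{\|\be\|^2}{2\sigma}+\rho\,\by^T(\by-\bz)\leq\frac\sigma2\big(\|\bx^0\|^2-\|\by\|^2\big). \label{equ:key}
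\end{align}
\label{lemma:key}
\end{lemma}
\begin{proof}
See Appendix~\ref{appendix:key}.
\end{proof}

\noindent\textbf{Linear convergence results}: For $\theta=0$, the RHS of (\ref{equ:key}) telescopes over the iterations. For $\theta>0$, it leaves a remainder proportional to $\theta^2\|\bx_s^{r+1}-\bx_s^r\|^2$. Each of the two conditions below allows this remainder to be absorbed.

\begin{theorem}
Let $K\geq1$ and $\rho>0$. Suppose that
\begin{align}
\textrm{(a)}\ \ 4\theta^2\sigma^2L'\leq\rho^2(2\sigma+\mu),\qquad\textrm{or}\qquad
\textrm{(b)}\ \ \theta=1\ \textrm{ and }\ \sigma L\leq(\rho+\sigma)^2. \nonumber
\end{align}
Let $\delta=\min(\mu,\rho^2/L')/(2\rho+4\sigma)$. Then for every problem (\ref{equ:problem}) and every initial state,
\begin{align}
\|\bx_s^{r+1}-\bx^\star\|^2\leq\frac{(1+\delta)^{-r}}{m}\sum_{i=1}^m\Big[2\|\bz_i^1-\bz_i^\star\|^2+\frac{4\sigma}{\rho}\|\bx_i^{1,0}-\bx^\star\|^2\Big]. \label{equ:linear}
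\end{align}
\label{theorem:linear}
\end{theorem}
\begin{proof}
See Appendix~\ref{appendix:linear}.
\end{proof}

Condition (a) always holds for $\theta=0$. Hence GPDMM without averaging converges linearly for every $K$ and $\rho$. For $\theta=1$, condition (b) holds whenever $L\leq4\rho$. Hence AGPDMM converges linearly when $K\eta L\leq4$, and in particular for $K\leq4$.

\noindent\textbf{A mechanism for cycles}: The next lemma reduces the construction of a cycle to the design of one local trajectory. The second client is a mirror image of the first.

\begin{lemma}
Let $f\in\cF$ be an even function on $\mathbb{R}^2$, and let $\bx\neq0$ and $\bphi$ be orthogonal. Suppose that
\begin{enumerate}
\item $K$ steps (\ref{equ:local}) for $f$ with centre $\bx+\bphi$ lead from $\theta\bx-(1-\theta)\bphi$ to $\bphi$;
\item near these data, the endpoint is an affine function of the starting point and the centre, with the same linear part as for a quadratic function in $\cF$.
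\end{enumerate}
Let $\bS=2\bx\bx^T/\|\bx\|^2-\bI$. Then the problem with $f_1=f$ and $f_2=f(\bS\,\cdot)$ has $\bx^\star=0$, and Inexact PDMM has an attracting cycle on which $\bx_s^r$ alternates between $\bx$ and $-\bx$.
\label{lemma:mirror}
\end{lemma}
\begin{proof}
Both functions are even, so $\bx^\star=0$ and the iteration map $\mathcal{T}$ is odd. Consider the state $\bxi$ with centres $(\bx+\bphi,\bx-\bphi)$ and last estimates $(-\bphi,\bphi)$. Its server estimate is $\bx$, so client 1 ends at $\bphi$. Since $\bS\bx=\bx$ and $\bS\bphi=-\bphi$, client 2 follows the reflected trajectory and ends at $-\bphi$. Then (\ref{equ:server}) gives $\mathcal{T}(\bxi)=-\bxi$.

Let $\bH$ be the Hessian in the second assumption. For small $\bw$, we have $\mathcal{T}(\pm\bxi+\bw)=\mp\bxi+\boldsymbol{A}\bw$, where $\boldsymbol{A}$ is the iteration matrix for the Hessians $\bH$ and $\bS\bH\bS$. Its spectral radius is smaller than one by Theorem~\ref{theorem:quad}, so the cycle is attracting.
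\end{proof}

\noindent\textbf{The convergence threshold}: We can now state the main result. It shows that condition (a) is necessary up to a constant factor.

\begin{theorem}
Let $\theta\in[0,1]$, $\mu\leq\rho\leq L$ and $K\eta\rho\geq1$, and let $\Gamma$ be given by (\ref{equ:Gamma}).
\begin{enumerate}
\item If $\Gamma\leq1/320$, then (\ref{equ:linear}) holds for every problem and every initial state, with $\delta\geq\frac1{30}\min(\mu/\rho,\rho/L)$.
\item If $\Gamma\geq10^5$, then Inexact PDMM has an attracting cycle on a problem with two piecewise quadratic functions in $\cF$ on $\mathbb{R}^2$. Moreover, the same cycle, with the same local estimates, occurs for a second such problem with a different minimiser.
\end{enumerate}
\label{theorem:threshold}
\end{theorem}
\begin{proof}
See Appendix~\ref{appendix:threshold}.
\end{proof}

The order $\min(\mu/\rho,\rho/L)$ in the first part is that of exact PR splitting \cite{Giselsson17}. The last statement of the second part implies that no averaging or other post-processing of the estimates can restore convergence to the minimiser on all problems.

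\begin{corollary}
Let $\eta=1/L$, $\rho=\sqrt{\mu L}$ and $K\geq\sqrt\kappa$. The bound (\ref{equ:linear}) holds with $\delta\geq1/(30\sqrt\kappa)$ if $\theta=0$, or if
\begin{align}
K\geq\sqrt\kappa\,\big(\tfrac12\ln\kappa+3\big). \nonumber
\end{align}
On the other hand, there is a problem with an attracting cycle if $\theta>0$ and
\begin{align}
K\leq(\sqrt\kappa-1)\big(\tfrac12\ln\kappa-13-2\ln(1/\theta)\big). \nonumber
\end{align}
\label{cor:steps}
\end{corollary}
\begin{proof}
Here $q=(1-\kappa^{-1/2})^K$ and $\Gamma=\theta^2X^2/(1+X)$, where $X=q\sqrt\kappa$. We have $e^{-K/(\sqrt\kappa-1)}\leq q\leq e^{-K/\sqrt\kappa}$. The first bound on $K$ gives $\Gamma\leq e^{-6}<1/320$. The second gives $X\geq e^{13}/\theta^2$ and $\Gamma\geq\theta^2X/2>10^5$.
\end{proof}

For every fixed $\theta>0$, the second range is nonempty when $\kappa$ is large. Therefore $\theta=0$ is the only weight for which Inexact PDMM converges for all parameters and all problems.

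\begin{corollary}
For every $K$ and every $\eta\leq1/L$, either AGPDMM has an attracting cycle on some problem (\ref{equ:problem}), or $\beta_{\rm A}\geq1-2\cdot10^7/\kappa$.
\label{cor:noacc}
\end{corollary}
\begin{proof}
We use $B_{\rm A}\leq2/(1+\tau)$ in (\ref{equ:rates}). If $K\eta\mu>1$, the choice $\ell=L$ gives $1-\beta_{\rm A}\leq2/\kappa$. If $K\eta L<10^7$, the choice $\ell=\mu$ gives $1-\beta_{\rm A}\leq2\cdot10^7/\kappa$. In the remaining case, $\mu\leq\rho\leq L$, $K\geq10^7$ and $q\geq(\frac{K-1}{K+1})^K\geq\frac19$. Then $\Gamma\geq K\eta L\,q^2/(q+1)\geq10^7/90>10^5$.
\end{proof}

In other words, every setup of AGPDMM that converges on the whole class needs $\Omega(\kappa\log(1/\epsilon))$ iterations in the worst case, like gradient descent.

\section{An Explicit Example}
The constants in Theorem~\ref{theorem:threshold} are large because the construction covers all $\theta$ and $\eta$. In this section, we show that AGPDMM fails for much more moderate parameters. The example is verified analytically.

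\begin{theorem}
Let $K\geq100$, $\kappa\geq100K$ and $\eta=1/L$. Then AGPDMM has an attracting cycle on a problem (\ref{equ:problem}) with $m=d=2$.
\label{theorem:example}
\end{theorem}

The problem is as follows. Normalise $\rho=1$, so that $L=K$ and $\mu\leq0.01$. Let $B=(1-q)/(1+\mu)$ and
\begin{align}
\alpha=\frac{3}{5\sqrt K},\quad \phi_v=\frac{5}{3\sqrt K},\quad \hat v=\frac{(1-B)\phi_v+B\alpha}{q},\quad J=\hat v+\alpha,\quad \gamma=0.22-J\hat v. \nonumber
\end{align}
Define
\begin{align}
p(t,v)&=0.05\,|t|+\big(|t/2-Jv|-\gamma\big)_+, \nonumber\\
f(\by)&=\frac\mu2\|\by\|^2+(K-\mu)\min_{\bw}\Big[p(\bw)+\frac12\|\bw-\by\|^2\Big]. \label{equ:example}
\end{align}
Appendix~\ref{appendix:example} proves that Lemma~\ref{lemma:mirror} applies with $\bx=(1,-\alpha)$ and $\bphi=(1/K,\phi_v)$.

For $K=100$ and $\kappa=10^4$, the server estimate alternates between $(1,-0.06)$ and $(-1,0.06)$, while the minimiser is the origin. With the same parameters, AGPDMM has spectral radius below $100/101$ on every quadratic problem. The function $f$ has a narrow valley along the $v$-axis. The first local step throws the estimate along the valley, past the exact proximal point, and the remaining steps correct this overshoot only partly. What is left of it sustains the oscillation.

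\begin{remark}
AGPDMM is initialised in \cite{Zhang21} with zero dual variables. This does not avoid the cycles. In Lemma~\ref{lemma:mirror}, subtract $\rho\,\bphi^T\by$ from $f_1(\by)$ and add it to $f_2(\by)$. The sum is unchanged, and AGPDMM started from $\bx_s^1=\bx$ with zero dual variables follows the cycle.
\end{remark}

\section{Conclusions}
In this paper, we determined how the initialisation of the local steps affects Inexact PDMM. On quadratic problems, every initialisation considered is safe, and AGPDMM has a better worst-case rate than SCAFFOLD for all $K>1$. On general problems, convergence is decided by the number $\Gamma$, up to universal constants. Starting from the last client estimate is always safe, and gives the accelerated rate with $\lceil\sqrt\kappa\rceil$ local steps. With a fixed positive weight on the server estimate, cycles exist from this number of steps up to about $\frac12\sqrt\kappa\ln\kappa$.

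The two constants in Theorem~\ref{theorem:threshold} are far apart, and we have not shown a matching threshold for $K\eta\rho<1$ or for $\rho\notin[\mu,L]$. For AGPDMM with $\eta=1/L$, the smallest $K$ at which convergence can fail lies between $5$ and $100$. Its exact value remains open.

\appendices

\section{Proof for Theorem~\ref{theorem:quad}}
\label{appendix:quad}
Let the functions be centred and $\rho=1$. Along an eigenvector of $\bH_i$ with eigenvalue $\ell$, the local steps give
\begin{align}
y=Qx^0+\frac{1-Q}{1+\ell}\,z,\qquad Q=\Big(\frac{1-\eta\ell}{1+\eta}\Big)^K\in[0,1). \label{equ:quadlocal}
\end{align}
Equivalently, $(1+\ell)y-z=\sigma_\ell(x^0-y)$ with $\sigma_\ell=(1+\ell)Q/(1-Q)\geq0$.

Suppose $\zeta$ is an eigenvalue with $|\zeta|\geq1$. Then there is a nonzero complex solution $\bz_i^r=\zeta^r(\bx+\bu_i)$, $\by_i^r=\zeta^r\by_i$, with $\sum_i\bu_i=0$. By (\ref{equ:server}),
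\begin{align}
2\by_i=(\zeta+1)\bx-(\zeta-1)\bu_i. \label{equ:eig}
\end{align}
Put $A=\ell+(1-\theta)\sigma_\ell(1-1/\zeta)$ and $C=\theta\sigma_\ell\geq0$. Since $x^0=(1-\theta)y/\zeta+\theta x$, the local relation becomes $u=(1+A+C)y-(1+C)x$. Eliminating $y$ by (\ref{equ:eig}) gives $Du=Nx$, where
\begin{align}
N=(\zeta+1)A+(\zeta-1)(1+C),\qquad D=(\zeta+1)+(\zeta-1)(A+C). \nonumber
\end{align}
With $Z=(\zeta+1)(\bar\zeta-1)$, we have
\begin{align}
\re(N\bar D)=|\zeta+1|^2\re A+(|A|^2+1+C)\re Z+C\re(ZA)+(1+C)|\zeta-1|^2(\re A+C). \nonumber
\end{align}
Here $\re A\geq\ell>0$ and $\re Z=|\zeta|^2-1\geq0$. Also $Z(1-1/\zeta)=|\zeta-1|^2(1+1/\zeta)$ has nonnegative real part, so $\re(ZA)\geq0$. Hence $\re(N\bar D)>0$.

It follows that $D\neq0$ and $\bu_i=\Psi(\bH_i)\bx$, where $\Psi=N/D$ has positive real part on $[\mu,L]$. Then $0=\re\sum_i\bar{\bx}^T\Psi(\bH_i)\bx$ forces $\bx=0$. Therefore all $\bu_i$ and $\by_i$ vanish, which is a contradiction. \hfill$\square$

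\section{Proof for Theorem~\ref{theorem:rates}}
\label{appendix:rates}
For AGPDMM, put $\bu_i=\bz_i-\bx_s$. By (\ref{equ:quadlocal}), $2(\by_i-\bx_s)=B_{\rm A}(\bH_i)(\bu_i-K\eta\bH_i\bx_s)$. For SCAFFOLD, centred in the same way, (\ref{equ:scaffold}) gives $\bx_i^{r,K}-\bx_s=B_{\rm S}(\bH_i)(\bu_i-K\eta\bH_i\bx_s)$. Thus both methods have the form
\begin{align}
\bu_i^{r+1}-\bx_s^{r+1}=\bu_i^r-\bx_s^r-B(\bH_i)(\bu_i^r-K\eta\bH_i\bx_s^r),\qquad \sum_i\bu_i^{r+1}=0, \nonumber
\end{align}
with $B=B_{\rm A}$ or $B=B_{\rm S}$.

Let $a_1=1-\tau B$ and $a_2=1-B$, and let $w=1-(1-\eta\ell)^K\leq\min(1,\tau)$. For both methods $(1+\tau)B\leq2$, so $a_1+a_2\geq0$. The claimed radius is $\beta=\max_\ell\max(a_1,a_2)$.

Along an eigenvector of $\bH_i$, a mode with eigenvalue $\zeta$ satisfies $(\zeta-a_2)u=(\zeta-a_1)x$. If $|\zeta|>\beta$, then
\begin{align}
\re\big[(\zeta-a_1)(\bar\zeta-a_2)\big]\geq(|\zeta|-a_1)(|\zeta|-a_2)>0, \nonumber
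\end{align}
and the last step of Appendix~\ref{appendix:quad} shows that the mode is zero. Conversely, if all $\bH_i=\ell\bI$, then $\bx_s^{r+1}=a_1\bx_s^r$ and $\bu_i^{r+1}=a_2\bu_i^r$. This proves (\ref{equ:rates}).

For $K=1$, we have $B_{\rm A}=B_{\rm S}=1$. For $K>1$, we have $w<\tau$ and $(1+1/K)^K\geq2$. Hence $B_{\rm A}\geq(1+w)/(1+\tau)>w/\tau=B_{\rm S}$ on $[\mu,L]$. \hfill$\square$

\section{Proof for Lemma~\ref{lemma:key}}
\label{appendix:key}
Let $M=1/\eta+\rho$, $\Lambda=1/\eta-\mu$ and $c=\Lambda/M$, so that $q=c^K$. Put $h=f+\frac\rho2\|\cdot-\bz\|^2$ and $F=f-\frac\mu2\|\cdot\|^2$. Since $\Lambda\geq L-\mu$, (\ref{equ:smooth}) holds for $F$ with either constant. Write $\bg_k=\nabla F(\bx^k)$, $\be_k=\nabla h(\bx^k)$ and $\bd_k=\bx^{k+1}-\bx^k=-\be_k/M$. Then
\begin{align}
\be_{k+1}=\bg_{k+1}-\bg_k-\Lambda\bd_k,\qquad M\bx^{k+1}=\Lambda\bx^k-\bg_k+\rho\bz. \label{equ:steps}
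\end{align}
Adding (\ref{equ:smooth}) in both directions gives $\|\bg_{k+1}-\bg_k\|^2\leq\Lambda(\bg_{k+1}-\bg_k)^T\bd_k$. Therefore
\begin{align}
\|\be_{k+1}\|\leq\Lambda\|\bd_k\|=c\|\be_k\|. \label{equ:gradcontract}
\end{align}
Applying (\ref{equ:smooth}) with $(\bx,\by)=(\bx^{k+1},\bx^k)$ and using (\ref{equ:steps}), we also obtain
\begin{align}
F(\bx^{k+1})+\frac{\|\be_{k+1}\|^2}{2\Lambda}\leq F(\bx^k)+\bg_k^T\bd_k+\frac\Lambda2\|\bd_k\|^2. \nonumber
\end{align}

The function $U(\bw)=h(\bw)-F(\bw)+F(\bx^k)+\bg_k^T(\bw-\bx^k)+\frac\Lambda2\|\bw-\bx^k\|^2$ is quadratic with Hessian $M\bI$ and minimiser $\bx^{k+1}$. Hence, for every $\bw$,
\begin{align}
h(\bx^{k+1})+\frac{\|\be_{k+1}\|^2}{2\Lambda}\leq U(\bx^{k+1})=U(\bw)-\frac M2\|\bw-\bx^{k+1}\|^2. \nonumber
\end{align}
We take $\bw=\bx^k$ and $\bw=0$. In the second case we use $F(\bx^k)-\bg_k^T\bx^k\leq-\|\bg_k\|^2/(2(L-\mu))$, which follows from (\ref{equ:smooth}). This gives
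\begin{align}
h(\bx^{k+1})-h(\bx^k)&\leq-\frac{\|\be_{k+1}\|^2}{2\Lambda}-\frac{\|\be_k\|^2}{2M}, \label{equ:one}\\
h(\bx^{k+1})-h(0)&\leq-\frac{\|\be_{k+1}\|^2}{2\Lambda}-\frac{\|\bg_k\|^2}{2(L-\mu)}+\frac\Lambda2\|\bx^k\|^2-\frac M2\|\bx^{k+1}\|^2. \label{equ:two}
\end{align}

Let $a_k=c^{-k}/M$ and $S_k=a_1+\dots+a_k$, with $S_0=0$. Then $S_{k+1}=(S_k+1/M)/c$ and $S_{k+1}-1/\Lambda=S_k/c$. Moreover $1/\sigma=S_K\geq K/\Lambda\geq K\eta$. Define
\begin{align}
W_k=S_k\big[h(\bx^k)-h(0)\big]+\frac{c^{-k}}{2}\|\bx^k\|^2+\frac{S_k^2}{2}\|\be_k\|^2. \nonumber
\end{align}
Multiply (\ref{equ:one}) by $S_k$ and (\ref{equ:two}) by $a_{k+1}$, and add them. By (\ref{equ:gradcontract}),
\begin{align}
W_{k+1}-W_k+\frac{a_{k+1}\|\bg_k\|^2}{2(L-\mu)}\leq\frac{S_k(S_k+1/M)}{2}\Big(\frac{\|\be_{k+1}\|^2}{c^2}-\|\be_k\|^2\Big)\leq0. \nonumber
\end{align}
We sum over $k$, multiply by $\sigma$, and apply Jensen's inequality to $\bar\bg=\sigma\sum_{k<K}a_{k+1}\bg_k$. Since $\sigma/q=\sigma+\rho+\mu$,
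\begin{align}
h(\by)-h(0)+\frac{\sigma+\rho+\mu}{2}\|\by\|^2+\frac{\|\be\|^2}{2\sigma}+\frac{\|\bar\bg\|^2}{2(L-\mu)}\leq\frac\sigma2\|\bx^0\|^2. \nonumber
\end{align}

Summing the second identity of (\ref{equ:steps}) with weights $\sigma a_{k+1}$ shows that $\bar\bg+\mu\by=\bG$. By the Cauchy-Schwarz inequality, $\mu\|\by\|^2+\|\bar\bg\|^2/(L-\mu)\geq\|\bG\|^2/L$. Finally, $h(\by)-h(0)+\frac\rho2\|\by\|^2=f(\by)+\rho\,\by^T(\by-\bz)$. This proves (\ref{equ:key}). \hfill$\square$

\section{Proof for Theorem~\ref{theorem:linear}}
\label{appendix:linear}
Let the functions be centred. We stack the client vectors and write $\by=\by^r$, $\bz=\bz^r$, $f(\by)=\sum_if_i(\by_i)$ and $\bg=\nabla f(\by)$. Then (\ref{equ:key}) holds for the stacked vectors, with $\bx^0=\bx^{r,0}$. Let $\bP$ be the orthogonal projection which replaces each block by the mean of the blocks, and let $\bd=\bP(\bz-\by)$.

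Set $\sigma'=2\sigma^2/(2\sigma+\mu)$ in case (a) and $\sigma'=\sigma$ in case (b), and define
\begin{align}
V^r=\frac\rho4\|\bz^r\|^2+\frac{\sigma'}{2}\Big(\|\bx^{r,0}\|^2-\frac\theta2\|\bP\bz^r\|^2\Big). \nonumber
\end{align}
In case (a), $L'\geq2\sigma+\mu$ implies $\theta\sigma'\leq\theta\sigma\leq\rho/2$. In case (b), $\bx^{r,0}=\bP\bz^r$. In both cases $V^r\geq\frac\rho8\|\bz^r\|^2\geq\frac{\rho m}{8}\|\bx_s^r\|^2$.

\noindent\textbf{The server side}: By (\ref{equ:server}), $\bz^{r+1}=(2\bP-\bI)(2\by-\bz)$. Therefore
\begin{align}
\|\bz^{r+1}\|^2-\|\bz\|^2=4\by^T(\by-\bz),\qquad\|\bP\bz^{r+1}\|^2-\|\bP\bz\|^2=-4\by^T\bd. \nonumber
\end{align}
Also $\bx^{r+1,0}=(\bP\by-\theta\bd)+(1-\theta)(\bI-\bP)\by$, so $\|\bx^{r+1,0}\|\leq\|\by-\theta\bd\|$. These relations give
\begin{align}
V^{r+1}-V^r&\leq\rho\,\by^T(\by-\bz)-\frac{\sigma'}{2}\big(\|\bx^{r,0}\|^2-\|\by\|^2\big)+\frac{\sigma'\theta^2}{2}\|\bd\|^2, \label{equ:Vdiff}\\
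V^{r+1}&\leq\Big(\frac\rho2+\sigma\Big)\big(\|\by\|^2+\|\bz-\by\|^2\big). \label{equ:Vupper}
\end{align}

\noindent\textbf{The client side}: Strong convexity and (\ref{equ:smooth}) give $f(\by)\geq\frac\mu4\|\by\|^2+\frac1{4L}\|\bg\|^2$. Since $\bg-\be=\rho(\bz-\by)$, the Cauchy-Schwarz inequality yields
\begin{align}
R:=f(\by)+\frac{\|\be\|^2}{2(2\sigma+\mu)}\geq\frac\mu4\|\by\|^2+\frac{\rho^2}{2L'}\|\bz-\by\|^2. \label{equ:R}
\end{align}

In case (a), we use $\bg^T\by\geq f(\by)+\frac\mu2\|\by\|^2$ to obtain
\begin{align}
f(\by)+\rho\,\by^T(\by-\bz)\leq\be^T\by-\frac\mu2\|\by\|^2\leq\frac{\|\be\|^2}{2\mu}. \label{equ:second}
\end{align}
Combine (\ref{equ:key}) and (\ref{equ:second}) with weights $\frac{2\sigma}{2\sigma+\mu}$ and $\frac{\mu}{2\sigma+\mu}$, and drop the term in $\bG$. Together with (\ref{equ:Vdiff}), this gives $V^{r+1}-V^r\leq-R+\frac{\sigma'\theta^2}{2}\|\bd\|^2$. Condition (a) states that $\sigma'\theta^2/2\leq\rho^2/(4L')$, and $\|\bd\|\leq\|\bz-\by\|$.

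In case (b), we have $\bP\bG=(\rho+\sigma)\bd$, so $\|\bG\|^2/(2L)\geq\frac\sigma2\|\bd\|^2$. Then (\ref{equ:key}) and (\ref{equ:Vdiff}) give $V^{r+1}-V^r\leq-R$.

In both cases, (\ref{equ:R}) and (\ref{equ:Vupper}) imply
\begin{align}
V^r-V^{r+1}\geq\frac\mu4\|\by\|^2+\frac{\rho^2}{4L'}\|\bz-\by\|^2\geq\delta V^{r+1}. \nonumber
\end{align}
Since $V^1\leq\frac\rho4\|\bz^1\|^2+\frac\sigma2\|\bx^{1,0}\|^2$, the bound (\ref{equ:linear}) follows. \hfill$\square$

\section{Proof for Theorem~\ref{theorem:threshold}}
\label{appendix:threshold}
\noindent\textbf{The first part}: From $K\eta\rho\geq1$ we obtain $q\leq1/2$, so $\sigma\leq4\rho q$. Lemma~\ref{lemma:key} gives $\sigma\leq\rho$, so $L'\leq5L$. As $\sigma^2/(2\sigma+\mu)$ increases with $\sigma$,
\begin{align}
\frac{4\theta^2\sigma^2L'}{2\sigma+\mu}\leq\frac{320\,\theta^2\rho^2q^2L}{8\rho q+\mu}\leq320\rho^2\Gamma\leq\rho^2. \nonumber
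\end{align}
Thus condition (a) holds, and $\delta\geq\min(\mu,\rho^2/(5L))/(6\rho)$.

\noindent\textbf{Parameters for the second part}: We first prescribe a local trajectory and then find a function which generates it. Normalise $\rho=1$, so that $\mu\leq1$ and $K\eta\geq1$. Put
\begin{align}
a=\frac L2,\quad\nu=\frac{\eta}{1+\eta},\quad\omega=\nu(1+a),\quad b=1-\omega,\quad c=1-\nu(1+\mu),\quad n=\Big\lceil\frac1{2\omega}\Big\rceil. \nonumber
\end{align}
Then $q=c^K$. The assumption $\Gamma\geq10^5$ gives $\theta^2qL\geq10^5$, and hence $\theta^2a\geq10^5$. In particular, $b=(1-\eta a)/(1+\eta)\geq0.49$. We also have
\begin{align}
n\leq\frac{3}{\eta L}<K,\qquad b^{n-1}\geq\frac12,\qquad b^n\geq0.245,\qquad Q:=b^K\leq e^{-a}\leq\frac1{1+a}. \nonumber
\end{align}
The weights $\pi_k=2(n-k)_+/(n(n+1))$, $k\geq0$, sum to one.

\noindent\textbf{The trajectory}: For $\alpha,J>0$, let $\bx=(1,-\alpha)$, $\bphi=(\phi_t,\phi_v)$, $(z_t,z_v)=\bx+\bphi$ and $(t_0,v_0)=\theta\bx-(1-\theta)\bphi$. Consider
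\begin{align}
t_{k+1}=bt_k+\nu z_t-J\pi_k,\qquad v_{k+1}=cv_k+\nu z_v+J\pi_k. \label{equ:traj}
\end{align}
Put $B_t=(1-Q)/(1+a)$ and $B_v=(1-q)/(1+\mu)$. Solving (\ref{equ:traj}) shows that $(t_K,v_K)=\bphi$ exactly when
\begin{align}
\phi_t=\frac{N_t-JE_t}{D_t},\qquad\phi_v=\frac{JE_v-\alpha N_v}{D_v}, \label{equ:phi}
\end{align}
where
\begin{align}
N_t&=\theta Q+B_t,& D_t&=1+(1-\theta)Q-B_t,& E_t&=\sum_{k<n}\pi_kb^{K-1-k}, \nonumber\\
N_v&=\theta q+B_v,& D_v&=1+(1-\theta)q-B_v,& E_v&=\sum_{k<n}\pi_kc^{K-1-k}. \nonumber
\end{align}
These six numbers are positive. They satisfy $N_t/D_t\leq2/a$, $N_v\leq1$, $E_v\geq q$ and $q\leq D_v\leq2(q+\mu)$.

Define $\bphi$ by (\ref{equ:phi}), and choose
\begin{align}
\alpha=\sqrt{\frac{D_v}{a}},\qquad J=\frac{N_t/D_t+N_v/a}{E_t/D_t+\alpha E_v/D_v}. \nonumber
\end{align}
Then $\phi_t=\alpha\phi_v$, which means that $\bx^T\bphi=0$. Moreover,
\begin{align}
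\alpha\leq\frac{2\theta q}{\sqrt\Gamma}\leq\frac{\theta q}{158},\qquad J\leq\frac{3\alpha}{q}\leq\frac{\theta}{52}. \nonumber
\end{align}
By (\ref{equ:phi}), $-1/a\leq\alpha\phi_v=\phi_t\leq2/a$. Hence $|\phi_t|\leq2/a$ and $|\phi_v|\leq2/\sqrt{aq}\leq\theta/111$.

\noindent\textbf{Bounds along the trajectory}: Both $|v_0|$ and $|z_v|$ are at most $\alpha+|\phi_v|\leq\theta/80$. Thus $|v_k|\leq\theta/80+J\leq\theta/30$. Next, $0<z_t<1.1$ and
\begin{align}
t_k=b^kt_0+(1-b^k)\frac{z_t}{1+a}-J\sum_{j<k}\pi_jb^{k-1-j}. \nonumber
\end{align}
The last sum is at most $1$, and also at most $b^{k-n}\leq4.1\,b^k$. With $w_k=t_k-v_k$, we obtain for $0\leq k\leq K$
\begin{align}
t_k>0,\qquad|t_k-\theta b^k|\leq\frac4a+J\leq0.02\,\theta,\qquad|w_k-\theta b^k|\leq0.06\,\theta. \label{equ:bounds}
\end{align}
From (\ref{equ:traj}), we also have
\begin{align}
w_k-w_{k+1}\geq\omega t_k-\nu\big(z_t+2|v_k|+|z_v|\big)\geq\omega t_k-2\nu\geq\omega(t_k-0.01\,\theta). \label{equ:wdiff}
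\end{align}

Let $p_k=J\pi_k/\nu$. For $k<n$, we have $t_k\geq0.48\,\theta$, so $w_k-w_{k+1}\geq0.47\,\theta\omega$. Since $n\geq1/(2\omega)$,
\begin{align}
0<p_k-p_{k+1}=\frac{2J}{\nu n(n+1)}\leq8J\omega(1+a)<0.4\,a\,(w_k-w_{k+1}),\qquad k<n. \label{equ:slope}
\end{align}

For $n\leq k\leq K$, we have $p_k=0$, and we claim that $|w_k|\leq w_n$. By (\ref{equ:bounds}), $w_n\geq0.185\,\theta$ and $w_k\geq-0.06\,\theta$. If $t_k\geq0.01\,\theta$, then $w_{k+1}\leq w_k$ by (\ref{equ:wdiff}). Otherwise $b^k<0.03$ and $w_{k+1}\leq0.09\,\theta$ by (\ref{equ:bounds}). The claim follows by induction.

\noindent\textbf{The function}: Since (\ref{equ:slope}) is strict, there is an odd, continuous, piecewise linear function $\psi'$ with slopes in $[0,0.4a]$, which vanishes near $[-w_n,w_n]$ and equals $p_k$ near $w_k$ for each $k<n$. Let $\psi$ be a primitive, and define
\begin{align}
f(t,v)=\frac a2t^2+\frac\mu2v^2+\psi(t-v). \nonumber
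\end{align}
This function is even and continuously differentiable. On each quadratic piece, its Hessian has eigenvalues in $[\mu,1.8a]$. Hence $f\in\cF$.

As $\psi'(w_k)=p_k$ for all $k\leq K$, the steps (\ref{equ:local}) for $f$ coincide with (\ref{equ:traj}). Near every point of the trajectory, the Hessian of $f$ equals $\mathrm{diag}(a,\mu)$. Both assumptions of Lemma~\ref{lemma:mirror} hold, and we obtain an attracting cycle.

For the second problem, let $t_*=\frac12\min_kt_k>0$. Add to $f_1$ a function $\chi(t)$ with $\chi'(t)=0.1a\,(t_*-|t|)_+$, and keep $f_2$. The Hessians now have eigenvalues in $[\mu,1.9a]$. The gradient of $f_1$ is unchanged near all the points $\pm(t_k,v_k)$, so the cycle is unchanged. Since $\chi'(0)\neq0$, the origin is no longer the minimiser. \hfill$\square$

\section{Proof for Theorem~\ref{theorem:example}}
\label{appendix:example}
Let $T(\by)$ be the minimiser in (\ref{equ:example}). The minimum is the Moreau envelope of the even convex function $p$. It is convex and has the $1$-Lipschitz gradient $\by-T(\by)$ \cite[Chapter 12]{Bauschke17}. Hence $f$ is even and belongs to $\cF$ with $L=K$. A local step with centre $\bz$ is
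\begin{align}
\by\mapsto c\,T(\by)+\frac{\bz}{K+1},\qquad c=\frac{K-\mu}{K+1}\geq0.99. \nonumber
\end{align}
We have $\bx^T\bphi=1/K-\alpha\phi_v=0$. The centre is $\bz=\bx+\bphi=(1+1/K,z_v)$, where $z_v=\phi_v-\alpha>0$.

We first bound the parameters. We have $q=c^K\geq\exp(-K\frac{1+\mu}{K-\mu})\geq e^{-1.02}>0.36$. Also $q\leq1-B\leq q+\mu$. Therefore
\begin{align}
\phi_v\leq\hat v\leq\Big(1+\frac\mu q\Big)\phi_v+\Big(\frac1q-1\Big)\alpha\leq0.28. \nonumber
\end{align}
It follows that $J\leq0.34$, $J\hat v<0.1$ and $\gamma>0.12$.

\noindent\textbf{The first step}: At $\bw=(0.45,\hat v)$, we have $0.45/2-J\hat v>\gamma$. So $p$ is affine near $\bw$, with gradient $(0.55,-J)=\bx-\bw$. Hence $T(\bx)=\bw$, and $T$ is a translation near $\bx$.

\noindent\textbf{The remaining steps}: Let $\hat t=\mathrm{sign}(t)(|t|-0.05)_+$. If $|\hat t/2-Jv|<\gamma$, the second term of $p$ vanishes near $(\hat t,v)$, and so $T(t,v)=(\hat t,v)$. As long as this applies, the local estimates for $k\geq1$ are
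\begin{align}
t_1=0.45c+\frac1K,\qquad t_{k+1}=c\,\hat t_k+\frac1K,\qquad v_k=c^k\hat v+(1-c^k)\frac{z_v}{1+\mu}. \nonumber
\end{align}
They satisfy $0\leq\hat t_k\leq(0.45-0.04k)_+$ and $c^k\hat v\leq v_k\leq\hat v$.

We check that the formula for $T$ applies at every step. On one side, $\hat t_k/2-Jv_k\geq-J\hat v>-\gamma$. On the other side, the quantity is negative if $\hat t_k=0$. If $\hat t_k>0$, then $1-c^k\leq0.01k$ gives
\begin{align}
\hat t_k/2-Jv_k\leq0.225-0.02k-J\hat v+0.001k<\gamma. \nonumber
\end{align}
Hence $t_k=1/K$ for $13\leq k\leq K$, and $v_K=q\hat v+B(\phi_v-\alpha)=\phi_v$. The endpoint is therefore $\bphi$.

\noindent\textbf{Nearby trajectories}: The inequalities which determine the form of $T$ are strict, so they persist under small changes of the starting point and the centre. The coordinate $v$ then follows the same affine recursion. The coordinate $t_{K-1}$ stays in $(-0.05,0.05)$, so $t_K$ equals the first coordinate of the centre divided by $K+1$. Thus the endpoint is affine, with the same linear part as for the Hessian $\mathrm{diag}(K,\mu)$. Lemma~\ref{lemma:mirror} with $\theta=1$ completes the proof. \hfill$\square$

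\end{document}
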